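\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{booktabs,algorithm,algpseudocode,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{A Sharp Functional Central Limit Theorem for\\
Full Multiparameter Persistence Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
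\maketitle

\begin{abstract}
Persistence landscapes turn multiparameter persistent homology into functions that can be averaged, and confidence bands for their mean rest on a functional central limit theorem. The known theorem treats one level of the landscape on a bounded box and gives no rate. We prove a central limit theorem that is uniform over all levels and all of $\R^d$. It holds when $\int_0^\infty \E[H^2;\log N>t^2]^{1/2}\,dt<\infty$, where $H$ bounds the height of the landscape and $N$ the size of the module. For $d\ge2$, no weaker condition on the law of $(H,N)$ suffices. On a box, no condition is needed. We also determine, up to logarithms, the worst-case Wasserstein distance between the whole process and its Gaussian limit. It is $n^{-1/(d+1)}$ on a box, and $\min\{1,(m^d/n)^{1/2}\}$ for modules of bounded height and size at most $m$. As an application, we obtain bootstrap confidence bands that cover all levels simultaneously.
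\end{abstract}

\section{Introduction}

\emph{Persistent homology} describes the shape of a data set by following the homology of a growing family of spaces built from it. Its output is algebraic and has no natural average. The \emph{persistence landscape} \cite{Bub} replaces this output by a decreasing sequence of functions $\lambda(1,\cdot)\ge\lambda(2,\cdot)\ge\cdots$, which we call its \emph{levels}. The $k$th level records how long $k$ features persist together. Several levels are therefore needed even to tell one loop from two identical ones.

In \emph{multiparameter} persistent homology the spaces depend on $d$ parameters, such as scale and density. Vipond \cite{Vip} defined landscapes in this setting. Garc\'ia-Redondo, Monod and Wang \cite[Theorem 3.1]{GMW} proved a functional central limit theorem (CLT) for them and used it to build confidence bands. Their theorem concerns one fixed level and parameters in a fixed box $[0,T]^d$. It does not cover the landscape as a whole, nor the unbounded parameters produced by Gaussian noise, and it does not say how close the process is to its limit.

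This paper addresses these three points. Our main contributions are: (i) a \emph{functional CLT over all levels and all of $\R^d$}, which contains the theorem of \cite{GMW}, under an integral condition that is \emph{exactly sharp} for $d\ge 2$ (Theorem~\ref{thm:clt}); (ii) the \emph{optimal rates of convergence} of the whole process, up to logarithms (Theorem~\ref{thm:rates}); and (iii) \emph{confidence bands} with asymptotically exact coverage for all levels at once (Theorem~\ref{thm:bands}).

\section{Background}

We first fix the objects of study and then describe earlier work. Throughout, $c$ and $C$ are positive constants that depend only on $d$. We write $\I=\N\times\R^d$, $\|f\|_I=\sup_I|f|$ for $I\subset\I$, and $\|f\|=\|f\|_\I$. The Euclidean norm and Lebesgue measure are both denoted by $|\cdot|$.

\subsection{Persistence Modules and Landscapes}

\noindent\textbf{Modules.} A \emph{persistence module} $M$ consists of vector spaces $M_x$, $x\in\R^d$, over a field $\F$, with compatible linear maps $M_x\to M_y$ for $x\le y$ in the product order. A module on $[0,T]^d$ is extended by zero. With $\one=(1,\dots,1)$, let $b_t(x)$ be the rank of $M_{x-t\one}\to M_{x+t\one}$. This rank is nonincreasing in $t$.

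For a closed box $R$, the module $\F_R$ equals $\F$ on $R$, with identity maps, and is zero elsewhere. For a direct sum of such modules, $b_t(x)$ counts the summands whose box contains $x+[-t,t]^d$.

\begin{definition}[Landscape \cite{Bub,Vip}]
With $\sup\emptyset=0$, the landscape of $M$ is
\begin{equation}\label{eq:layer}
\lambda(k,x)=\sup\{t>0:b_t(x)\ge k\}=\int_0^\infty\ind\{b_t(x)\ge k\}\,dt,\qquad (k,x)\in\I .
\end{equation}
The \emph{height} of $M$ is $\|\lambda\|$, which we always assume finite.
\end{definition}

Landscapes are nonnegative, nonincreasing in $k$, and $1$-Lipschitz in $x$ for the $\ell^\infty$ metric \cite[Lemma 20]{Vip}.

\medskip
\noindent\textbf{Size and Type.} We say that $M$ has \emph{size} at most $m$ if there are sets $S_1,\dots,S_d\subset\R$, each with at most $m$ elements, such that $M_x\to M_y$ is an isomorphism whenever $[x_i,y_i]\cap S_i=\emptyset$ for all $i$. This holds if $M$ is presented by $m$ generators and relations in total. It also holds for the homology of a filtration of $m$ simplices, each entering at a single grade. For a module of size at most $m$,
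\begin{equation}\label{eq:cells}
b_t\text{ is constant on each open cell cut out by the hyperplanes }x_i\in S_i\pm t.
\end{equation}
Indeed, for $x\le y$ in one cell, the isomorphisms $M_{x\pm t\one}\to M_{y\pm t\one}$ give $b_t(x)=b_t(y)$, and cells are closed under coordinatewise minima. There are at most $(2m+1)^d$ cells.

A module on a box need not have finite size. The next notion covers both situations.

\begin{definition}[Type]
A landscape has \emph{type} $(h,m)$ if $\lambda\le h$ and there are compact sets $E_1,\dots,E_d\subset\R$ with $|E_i|\le 2mh$ such that $x_i\mapsto\lambda(k,x)$ is locally constant off $E_i$, for every $k$ and all values of the other coordinates.
\end{definition}

The property persists when $h$ or $m$ is increased. We use two examples.
\begin{itemize}
\item Every module on $[0,T]^d$ has a landscape of type $(T/2,1)$. Take $E_i=[0,T]$.
\item A module of height at most $h$ and size at most $m$ has a landscape of type $(h,m)$. Take $E_i=S_i+[-h,h]$. If $x_i$ moves in an interval that misses $E_i$, then for all but finitely many $t\in(0,h)$ the point $x$ stays in one cell of \eqref{eq:cells}, so \eqref{eq:layer} does not change.
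\end{itemize}
By the Lipschitz property, a landscape of type $(h,m)$ satisfies
\begin{equation}\label{eq:var}
|\lambda(k,x)-\lambda(k,y)|\le\sum_{i=1}^d\big|E_i\cap[x_i\wedge y_i,\,x_i\vee y_i]\big| .
\end{equation}
It depends on $x$ only through the projection of $x$ onto a compact box. Its levels are monotone and equicontinuous, so they converge uniformly as $k\to\infty$. Hence it extends to an element of the separable Banach space
\[
\B=C\big((\N\cup\{\infty\})\times[-\infty,\infty]^d\big),
\]
which we regard as a closed subspace of $\ell^\infty(\I)$. All suprema of processes below can thus be taken over countable sets and are measurable.

\subsection{Central Limit Theorems and Gaussian Approximation}

\noindent\textbf{Central Limit Theorems.} Bubenik \cite{Bub} and Vipond \cite{Vip} proved CLTs in $L^p(\I)$ for $2\le p<\infty$. These involve all levels, but confidence bands require the supremum norm. Convergence in that norm was proved for one level on a bounded domain by Chazal et al.\ \cite{CFLRW} when $d=1$, and in \cite{GMW} for all $d$.

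\medskip
\noindent\textbf{Rates.} For the supremum of one level and $d=1$, the paper \cite{CFLRW} gives the rate $n^{-1/8}$ up to logarithms. Recent bounds over rectangles \cite{LM} approximate maxima at nearly the rate $n^{-1/2}$. We ask instead for a coupling of the entire process with its limit, which controls all Lipschitz statistics at once.

For classes with covering exponent $u$, Cattaneo, Masini and Underwood \cite{CMU} give such a Gaussian coupling at the rate $n^{-1/(6+2u)}$, and a bootstrap coupling at the rate $n^{-1/(4+2u)}$, up to logarithms. They also survey earlier couplings. For one level on a box, \cite{GMW} gives $u=d$, so with two parameters these rates are $n^{-1/10}$ and $n^{-1/8}$. In the same setting, Theorem~\ref{thm:rates} gives $n^{-1/2}$ for one level and $n^{-1/3}$ for all levels.

\section{A Functional Central Limit Theorem for the Full Landscape}

Let $\Lambda$ be a random landscape of type $(H,N)$, where $H\in[0,\infty)$ and $N\in\{2,3,\dots\}$ are random variables defined jointly with $\Lambda$. Let $\Lambda_1,\dots,\Lambda_n$ be i.i.d.\ copies, with average $\overline\Lambda_n$ and mean $\mu=\E\Lambda$. Set
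\[
\G_n=\sqrt n\,(\overline\Lambda_n-\mu),\qquad
\J(H,N)=\int_0^\infty\sqrt{\E\big[H^2\,\ind\{\log N>t^2\}\big]}\;dt .
\]

\begin{theorem}[Uniform Convergence of Full Landscapes]\label{thm:clt}\leavevmode
\begin{enumerate}
\item[(a)] Let $d\ge1$ and $\J(H,N)<\infty$. For every $\Lambda$ of type $(H,N)$, the process $\G_n$ converges weakly in $\B\subset\ell^\infty(\N\times\R^d)$ to a centered Gaussian process $\G$ with the covariance of $\Lambda$. Moreover, $\E\|\G_n\|$ and $\E\|\G\|$ are at most $C\J(H,N)$.
\item[(b)] Let $d\ge2$, and let $(H,N)$ have any law with $\J(H,N)=\infty$. On an extension of the probability space there is a random module of height at most $H$ and size at most $N$ for which the CLT in the supremum norm fails already for the first level.
\end{enumerate}
\end{theorem}

Taking $H=T/2$ and $N=2$ gives the CLT over all levels for every distribution of modules on $[0,T]^d$. Its restriction to one level is \cite[Theorem 3.1]{GMW}.

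For bounded $N$, the condition is just $\E H^2<\infty$. Consider, for example, the Rips--density bifiltration of $K\ge2$ random points, as in the experiments of \cite{GMW}. Its homology in positive degree has size at most $K^2$ and height at most half the diameter of the cloud. A square integrable diameter is therefore enough, without any truncation. For unbounded $N$, even $\E[H^2\log N]<\infty$ is insufficient when $d\ge2$: take $H=1$ and $\Prob(N=2^{2^j})$ proportional to $2^{-j}j^{-2}$ for $j\ge1$.

The proof uses the following standard facts, taken from \cite[Theorems 2.5.2 and 2.14.1]{VW} and \cite[Corollary 5.1]{CCK}. We write $\mathcal N$ for covering numbers.

\begin{lemma}\label{lem:standard}
Let $\mathcal F$ be a pointwise measurable class with envelope $F\in L_2(P)$. Suppose that $A\ge e$, $v\ge1$, and
$\mathcal N(\mathcal F,L_2(Q),\epsilon\|F\|_{Q,2})\le(A/\epsilon)^v$
for all $0<\epsilon\le1$ and all finitely supported probability measures $Q$ with $\|F\|_{Q,2}>0$. Then the empirical process indexed by $\mathcal F$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process, and its expected supremum norm is at most $C\sqrt{v\log A}\,\|F\|_{P,2}$. If $F\equiv1$ and $\sup_{f\in\mathcal F}\|f\|_{P,2}\le\delta\le1$, this expectation is also at most
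\[
C\big(\delta\sqrt{v\log(A/\delta)}+n^{-1/2}\,v\log(A/\delta)\big).
\]
\end{lemma}

The covering argument in \cite{GMW} uses a regular grid. On an unbounded domain we need a grid adapted to $Q$.

\begin{lemma}\label{lem:entropy}
Fix $m\ge1$. On the set of pairs $(\lambda,h)$ with $\lambda$ of type $(h,m)$, consider the functions $f_{k,x}(\lambda,h)=\lambda(k,x)$, $(k,x)\in\I$, with envelope $F(\lambda,h)=h$. They satisfy the covering condition of Lemma~\ref{lem:standard} with $A=3\sqrt{dm}$ and $v=2d+2$.
\end{lemma}

\begin{proof}
Put $\sigma^2=\int h^2\,dQ$. The measure $\nu_i(U)=\int h\,|E_i\cap U|\,dQ$ on $\R$ has no atoms and has mass at most $2m\sigma^2$. Cut the $i$th axis into $\lceil8dm/\epsilon^2\rceil$ intervals of $\nu_i$-mass at most $\epsilon^2\sigma^2/(4d)$. If $x$ and $y$ lie in the same product of intervals, \eqref{eq:var} gives
\[
\|f_{k,x}-f_{k,y}\|_{Q,2}^2\le\int h\,|f_{k,x}-f_{k,y}|\,dQ\le\epsilon^2\sigma^2/4
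\quad\text{for all }k.
\]
Choose one $y$ in each product, and let $g(k)=\int hf_{k,y}\,dQ\in[0,\sigma^2]$. Since the levels are ordered,
$\|f_{k,y}-f_{k',y}\|_{Q,2}^2\le|g(k)-g(k')|$.
So $\N$ splits into at most $\lceil4/\epsilon^2\rceil$ classes of diameter at most $\epsilon\sigma/2$. Choosing one $k$ in each class gives an $\epsilon\sigma$-net with at most $(9dm/\epsilon^2)^{d+1}$ elements.
\end{proof}

We now partition the sample space according to $N$, a device used by van der Vaart \cite{vdV}. The resulting condition resembles the $L_{2,1}$ condition of the multiplier CLT \cite[Section 2.9]{VW}. The converse shows that, with two or more parameters, the fluctuations of the pieces can add up at a single point.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
For $j\ge0$, let $\Omega_j=\{2^{2^j}\le N<2^{2^{j+1}}\}$ and $\sigma_j^2=\E[H^2\ind_{\Omega_j}]$. Put $t_j=(2^j\log2)^{1/2}$ and $t_{-1}=\sigma_{-1}=0$. On $[t_{j-1},t_j)$ the integrand of $\J$ lies between $\sigma_j$ and $\sum_{i\ge j-1}\sigma_i$. Summing geometric series, we obtain
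\begin{equation}\label{eq:series}
c\sum_j2^{j/2}\sigma_j\le\J(H,N)\le C\sum_j2^{j/2}\sigma_j .
\end{equation}

(a) Here $\E H^2<\infty$. Write $\G_n=\sum_j\G_n^j$, where $\G_n^j$ is the empirical process of $\Lambda\ind_{\Omega_j}$. This landscape has type $(H\ind_{\Omega_j},2^{2^{j+1}})$. Lemmas~\ref{lem:standard} and~\ref{lem:entropy} give $\E\|\G_n^j\|\le C2^{j/2}\sigma_j$ for every $n$, and hence $\E\|\G_n\|\le C\J(H,N)$.

For fixed $J$, the same lemmas, applied to $\Lambda\ind\{N<2^{2^{J+1}}\}$, show that $\sum_{j\le J}\G_n^j$ converges weakly in $\B$. By \eqref{eq:series}, the expected norm of the remainder tends to zero as $J\to\infty$, uniformly in $n$. The laws of $\G_n$ are therefore Cauchy in the Prokhorov metric, so they converge. The finite-dimensional CLT identifies the limit, and the portmanteau theorem gives the bound on $\E\|\G\|$.

(b) If $\E H^2=\infty$, take $M=\F_{[-H,H]^d}$. Then $\Lambda(1,0)=H$, and even the scalar CLT with normalization $\sqrt n$ fails.

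Assume now that $\E H^2<\infty$. By \eqref{eq:series}, we can split $\{1,2,\dots\}$ into finite sets $\mathcal B_1,\mathcal B_2,\dots$ of consecutive integers with $\sum_{j\in\mathcal B_l}2^{j/2}\sigma_j\ge l$. Choose $h_l>0$ so large that
\[
\tilde\sigma_j^2:=\E[(H\wedge h_l)^2\,\ind_{\Omega_j}]\ge\sigma_j^2/4
\qquad\text{for all }j\in\mathcal B_l .
\]
Let $m_j=2^{2^j-1}$, and take disjoint closed intervals $V_l\subset\R$ of length $2h_lm_{\max\mathcal B_l}$. For $j\in\mathcal B_l$, let $\mathcal U_j$ be the subdivision of $V_l$ into $m_j$ equal closed intervals. These subdivisions are nested. They form a tree with root $V_l$, in which each parent has at least $2^{2^{j-1}}$ children in $\mathcal U_j$. Attach independent uniform signs $\varepsilon_U$ to all the intervals, independently of $(H,N)$. Let $M=0$ on $\Omega_0$, and let
\[
M=\bigoplus_{U\in\mathcal U_j:\ \varepsilon_U=1}\F_{U\times[-(H\wedge h_l),\,H\wedge h_l]^{d-1}}
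\qquad\text{on }\Omega_j,\ j\in\mathcal B_l .
\]
The size of $M$ is at most $m_j+1\le N$. Its height is at most $H$, because $d\ge2$.

Fix $l$. Let $x=(x_1,0,\dots,0)$, where $x_1$ ranges over the midpoints of the smallest intervals in $V_l$. These intervals have length $2h_l$. If $U_j(x)\in\mathcal U_j$ is the interval containing $x_1$, then
\[
\Lambda(1,x)=\frac12\sum_{j\in\mathcal B_l}(H\wedge h_l)\,\ind_{\Omega_j}\,\big(1+\varepsilon_{U_j(x)}\big).
\]
The variables $(H\wedge h_l)\ind_{\Omega_j}\varepsilon_U$, $U\in\mathcal U_j$, have variance $\tilde\sigma_j^2$. They are uncorrelated with each other and with the part of the sum that has no signs. At these points, a Gaussian limit $\G$ must therefore have the joint law of
\[
g_0+\frac12\sum_{j\in\mathcal B_l}\tilde\sigma_j\,g_{U_j(x)},
\]
where $g_0$ is centered and the $g_U$ are independent standard normal variables. Descend the tree, always choosing the child with the largest $g_U$. The maximum of $r$ independent standard normal variables has mean at least $c\sqrt{\log r}$, so
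\[
\E\max_x\G(1,x)\ge c\sum_{j\in\mathcal B_l}2^{j/2}\tilde\sigma_j\ge cl/2 .
\]
This holds for every $l$. An almost surely bounded Gaussian process on a countable set has an integrable supremum \cite[Section 3.1]{LT}. Hence no bounded Gaussian limit exists.
\end{proof}

\section{Optimal Rates of Convergence}

For two processes $X$ and $Y$, let $\W_I(X,Y)$ be the infimum of $\E\|X-Y\|_I$ over all couplings of their laws. This is the Wasserstein distance for the supremum norm on $I$. We also consider the multiplier processes
\[
\widehat\G_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(\Lambda_i-\overline\Lambda_n),\qquad
\widetilde\G_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(\Lambda_i-\mu),
\]
where the $\xi_i$ are i.i.d.\ standard normal and independent of the sample. Inside $\W_I$, a multiplier process stands for its conditional law given the sample.

\begin{theorem}[Rates in the Functional CLT]\label{thm:rates}
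Let $d,k\ge1$, $n,m\ge2$ and $T>0$. Consider the following cases.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Class of modules & Index set $I$ & Rate $r_n$\\
\midrule
A & all modules on $[0,T]^d$ & $\I$ & $n^{-1/(d+1)}$\\
B & all modules on $[0,T]^d$ & $\{k\}\times\R^d$ & $n^{-1/\max(d,2)}$\\
C & height $\le T$, size $\le m$ & $\I$ or $\{k\}\times\R^d$ & $\min\{1,(m^d/n)^{1/2}\}$\\
\bottomrule
\end{tabular}
\end{center}
Put $L=\log(mn)$, with $m=2$ in cases A and B. Then
\[
c\,T r_n\le\sup_P\W_I(\G_n,\G)\le C\,Tr_nL^{d+7/2},
\]
where $P$ ranges over all laws of landscapes of modules in the class. For every such $P$, the upper bound also holds for $\E\,\W_I(\widehat\G_n,\G)$.
\end{theorem}

Case B is the process studied in \cite{GMW}. Case A shows that, for $d\ge2$, including all levels costs exactly one dimension. Case C shows that for modules of bounded size the exponent of $n$ is $1/2$ in every dimension.

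We need a definition and three lemmas. Let $I_0$ be a set with $p$ elements. A family $\mathcal K\subset\R^{I_0}$ \emph{factors with constant $\gamma$} if there are vectors in a Euclidean space with
\[
f(s)=\langle a_s,v_f\rangle,\qquad|a_s|\le1,\quad|v_f|\le\gamma\qquad(s\in I_0,\ f\in\mathcal K).
\]
The best constant is the $\gamma_2$ norm, which is used in discrepancy theory \cite{MNT}. It obeys three standard rules.
\begin{enumerate}
\item[(F1)] The convex hull of $\mathcal K$ factors with the same constant.
\item[(F2)] If $\mathcal K_j$ factors with constant $\gamma_j$, then $\sum_j\mathcal K_j$ factors with constant $\gamma=\sum_j\gamma_j$. Use the vectors $\bigoplus_j(\gamma_j/\gamma)^{1/2}a^j_s$ and $\bigoplus_j(\gamma/\gamma_j)^{1/2}v^j$.
\item[(F3)] If $I_0$ is split into $r$ parts and $\mathcal K$ factors with constant $\gamma$ on each, then it factors with constant $\gamma\sqrt r$. Use orthogonal spaces for the parts.
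\end{enumerate}

The first lemma is a finite-dimensional tool. It uses the martingale coupling of Eldan, Mikulincer and Zhai \cite{EMZ}, with an embedding by successive splitting in the style of Dubins \cite{Dub}. Their estimate is for the Euclidean norm, so we prove the version needed here.

\begin{lemma}\label{lem:coupling}
Let $n\ge2$, and let $X_1,\dots,X_n$ be i.i.d.\ in a family $\mathcal K\subset\R^{I_0}$ that factors with constant $\gamma$. Put $S=n^{-1/2}\sum_i(X_i-\E X_i)$ and $\widetilde S=n^{-1/2}\sum_i\xi_i(X_i-\E X_i)$. If $Z$ is centered Gaussian with the covariance of $X_1$, then
\[
\W_{I_0}(S,Z)+\E\,\W_{I_0}(\widetilde S,Z)\le C\gamma\,n^{-1/2}\log(2p)(\log n)^{3/2}.
\]
\end{lemma}

\begin{proof}
Scale so that $\gamma=1$, and put $q=2+\log p$. After projection onto the span of the $a_s$, the vector $v_f$ is a linear function of $f$. Thus $X_i(s)=\langle a_s,V_i\rangle$, where the $V_i$ are i.i.d.\ copies of a vector $V$ in the unit ball of $\R^p$.

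\emph{Step 1: matrix square roots.} Let $u_1,\dots,u_n$ be independent random vectors in the unit ball of $\R^p$. Put $A=\sum_iu_iu_i^\top$ and $B=\E A$. We claim that
\begin{equation}\label{eq:sqrt}
\big(\E\|A^{1/2}-B^{1/2}\|_\op^q\big)^{1/q}\le C\sqrt q\,\log n .
\end{equation}
For $\theta>0$, let $e_\theta=\|(B+\theta)^{-1/2}(A-B)(B+\theta)^{-1/2}\|_\op$, so that $e_\theta\le n/\theta$. The matrix inside the norm is $\sum_i(z_iz_i^\top-\E z_iz_i^\top)$, where $z_i=(B+\theta)^{-1/2}u_i$. Its summands have norm at most $1/\theta$. The sum of their expected squares is at most $\sum_i\E|z_i|^2z_iz_i^\top\preceq\theta^{-1}\mathrm{Id}$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tro} gives
\[
\Prob(e_\theta\ge t)\le2p\exp\big(-\theta t^2/(2+2t/3)\big).
\]
Hence $\|e_\theta\|_{L^q}\le C(\sqrt{q/\theta}+q/\theta)$, and so $\|1\wedge e_\theta\|_{L^q}\le C\sqrt{q/\theta}$.

We have $(1-e_\theta)(B+\theta)\preceq A+\theta\preceq(1+e_\theta)(B+\theta)$. Taking inverses shows that $(B+\theta)^{-1}-(A+\theta)^{-1}$ lies between $\pm e_\theta(A+\theta)^{-1}$; the lower bound is trivial when $e_\theta\ge1$. Both inverses lie between $0$ and $\theta^{-1}\mathrm{Id}$, so their difference has norm at most $(1\wedge e_\theta)/\theta$. Now use the identity
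\[
A^{1/2}-B^{1/2}=\frac1\pi\int_0^\infty\theta^{1/2}\big[(B+\theta)^{-1}-(A+\theta)^{-1}\big]\,d\theta .
\]
By Minkowski's inequality, the left side of \eqref{eq:sqrt} is at most
\[
\int_0^1\theta^{-1/2}\,d\theta+C\sqrt q\int_1^{n^2}\frac{d\theta}\theta+n\int_{n^2}^\infty\theta^{-3/2}\,d\theta\le C\sqrt q\log n .
\]

\emph{Step 2: the multiplier sum.} Take $u_i=(V_i-\E V)/2$, and let $g$ be an independent standard normal vector. Given the sample, the vectors $2n^{-1/2}\langle a_s,A^{1/2}g\rangle$ and $2n^{-1/2}\langle a_s,B^{1/2}g\rangle$, $s\in I_0$, couple $\widetilde S$ with $Z$. Their expected distance is at most $2n^{-1/2}\sqrt{2\log(2p)}\,\|A^{1/2}-B^{1/2}\|_\op$. The bound for $\widetilde S$ follows from \eqref{eq:sqrt}.

\emph{Step 3: embedding one summand.} For the bound on $S$, we may assume that $V$ takes finitely many values. Indeed, changing $V$ by at most $\epsilon$ changes the laws of $S$ and $Z$ by at most $\epsilon$ in $\W_{I_0}$.

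List the values as $v_1,\dots,v_r$ in decreasing lexicographic order, and put $y_j=\E[V\mid V\in\{v_j,\dots,v_r\}]$. For $j<r$, the point $y_j$ is interior to the nondegenerate segment $[v_j,y_{j+1}]$. Start at $y_1=\E V$ and run a standard Brownian motion along $[v_1,y_2]$. Stop if it reaches $v_1$. If it reaches $y_2$ first, continue along $[v_2,y_3]$, and so on, stopping at the latest at $y_r=v_r$. The chance of exiting at $v_j$ from $y_j$ is $\Prob(V=v_j\mid V\in\{v_j,\dots,v_r\})$, so the final position has the law of $V$.

This defines a martingale $Y_t=\E V+\int_0^tu\,dw$ in the unit ball. Here $w$ is a scalar Brownian motion, $u$ is predictable, and $|u_t|=\ind\{t\le\tau\}$, where $\tau$ is the stopping time. Since $|Y_t|^2-t\wedge\tau$ is a martingale, the expected remaining time, given the past, is always at most $1$. Repeated use of Markov's inequality gives $\Prob(\tau>2j)\le2^{-j}$, and therefore $\E(\tau-2j)_+\le2^{-j}$.

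\emph{Step 4: coupling the sum.} Take $n$ independent copies of this construction. Let $U_t$ be the matrix with columns $u^1_t,\dots,u^n_t$, and let $\mathbf w=(w^1,\dots,w^n)$. Put $A_t=U_tU_t^\top$ and $B_t=\E A_t$, and let $\Pi_t$ be the projection onto the range of $A_t$. With an independent Brownian motion $\mathbf w'$ in $\R^p$, define
\[
d\mathbf z_t=(A_t^{1/2})^\dagger U_t\,d\mathbf w_t+(\mathrm{Id}-\Pi_t)\,d\mathbf w'_t ,
\]
where $\dagger$ denotes the pseudoinverse. By L\'evy's characterization, $\mathbf z$ is a standard Brownian motion. Also $A_t^{1/2}d\mathbf z_t=U_t\,d\mathbf w_t$. Thus $\int_0^\infty A_t^{1/2}d\mathbf z_t$ has the law of $\sum_i(V_i-\E V)$, while $\int_0^\infty B_t^{1/2}d\mathbf z_t$ is Gaussian with the same covariance.

Let $\Delta_t=A_t^{1/2}-B_t^{1/2}$ and $t_*=2\lceil\log_2n\rceil$. By It\^o's isometry,
\[
\E\Big|\int_{t_*}^\infty\Delta_t\,d\mathbf z_t\Big|^2\le4\int_{t_*}^\infty\operatorname{tr}B_t\,dt=4n\,\E(\tau-t_*)_+\le4 .
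\]
For continuous martingales, the Burkholder--Davis--Gundy inequality in $L^q$, $q\ge2$, holds with constant $C\sqrt q$ \cite{CK}. Together with Minkowski's inequality and \eqref{eq:sqrt}, this gives, for each $s$,
\[
\Big\|\int_0^{t_*}\langle\Delta_ta_s,d\mathbf z_t\rangle\Big\|_{L^q}
\le C\sqrt q\,\Big(\int_0^{t_*}\big(\E\|\Delta_t\|_\op^q\big)^{2/q}dt\Big)^{1/2}
\le Cq(\log n)^{3/2}.
\]
Taking the maximum over $s$ costs a factor $p^{1/q}\le e$. Dividing by $\sqrt n$ completes the proof.
\end{proof}

The second lemma bounds the factorization constants of landscapes. Put $D=d+1$ in case A and $D=\max(d,2)$ in case B, so that $r_n=n^{-1/D}$.

\begin{lemma}\label{lem:factor}
Let $T=1$, let $I_0\subset I$ have $p$ elements, and put $\ell=1+\lceil\log_2p\rceil$. In cases A and B, suppose that $I_0\subset\N\times(2^{-J}\Z\cap[0,1))^d$ with $J\ge1$. Then the landscapes of the class, restricted to $I_0$, factor with constant
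\[
C\ell J\,2^{J(D/2-1)}\ \text{ in cases A and B},\qquad
Cm^{d/2}\ell^{d+1}\ \text{ in case C}.
\]
\end{lemma}

\begin{proof}
Repeatedly halving a totally ordered set of at most $p$ elements gives $\ell$ generations of \emph{blocks}, from the whole set down to singletons. Each element lies in one block of each generation. Each interval is a disjoint union of at most $2\ell$ blocks.

\emph{Cases A and B.} Let $x^{(j)}$ be $x$ rounded down to $2^{-j}\Z^d$. Since $x^{(0)}=0$ and $\lambda(k,0)=0$, on $I_0$ we have
\[
\lambda=\sum_{j=1}^Jf_j,\qquad f_j(k,x)=\lambda(k,x^{(j)})-\lambda(k,x^{(j-1)}).
\]
Split $I_0$ into at most $2^{jd}$ parts according to $x^{(j)}$. On each part, $f_j$ depends only on $k$, and $|f_j|\le2^{-j}$. In case B it is constant on each part. By (F2) and (F3), we then get the constant $\sum_j2^{jd/2}2^{-j}$, as required.

In case A, $f_j$ is, on each part, a difference of two monotone functions of $k$ with values in $[0,1]$. Its total variation is thus at most $2$. Form blocks from the levels occurring in the part. For a block $U$ with parent $U'$, put $v(U)=f_j(\min U)-f_j(\min U')$. For the root, put $v(U)=f_j(\min U)$. Then $f_j(k)=\sum_{U\ni k}v(U)$, a sum of $\ell$ terms. Within one generation, $\sum|v(U)|\le2$ and $\max|v(U)|\le2^{1-j}$. Hence $|v|^2\le4\ell2^{-j}$, and the functions $f_j$ factor on the part with constant $2\ell2^{-j/2}$. By (F2) and (F3), the landscapes factor with constant $2\ell\sum_j2^{j(d-1)/2}$, as required.

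\emph{Case C.} Form blocks from the values of each of the $d+1$ coordinates on $I_0$, and call a product of blocks a \emph{dyadic box}. Each $s\in I_0$ lies in $\ell^{d+1}$ dyadic boxes. Let $a_s$ be the $0$--$1$ vector that lists them.

Fix a module. For all but finitely many $t$, no point of $I_0$ lies on a hyperplane in \eqref{eq:cells}. On $I_0$, the set $\{(k,x):k\le b_t(x)\}$ then agrees with a disjoint union of at most $(2m+1)^d$ products of intervals, one for each cell. It therefore agrees with a disjoint union of at most $(2m+1)^d(2\ell)^{d+1}$ dyadic boxes. Its indicator is $\langle a_s,v\rangle$, where $v$ is the $0$--$1$ vector listing these boxes. After normalizing the $a_s$, all such indicators factor with constant $Cm^{d/2}\ell^{d+1}$. By \eqref{eq:layer}, a landscape of height at most $1$ is a convex combination of them, and (F1) applies.
\end{proof}

The third lemma adapts the lattice lower bound of Zhai \cite{Zhai} to the supremum norm.

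\begin{lemma}\label{lem:lower}
Suppose that $\rho>0$, that $s_1,\dots,s_r\in I$, and that the class contains modules $M_\eta$, $\eta\in\{0,1\}^r$, whose landscapes satisfy $\lambda_\eta(s_i)=\lambda_0(s_i)+\rho\eta_i$. Then $\W_I(\G_n,\G)\ge c\rho\min\{1,\sqrt{r/n}\}$ for some $P$.
\end{lemma}

\begin{proof}
Let $p$ be the power of two in $(r/2,r]$. The rows of a Hadamard matrix of order $p$ are sign vectors $\sqrt p\,e_1,\dots,\sqrt p\,e_p$, with $e_1,\dots,e_p$ orthonormal. Let $(2\eta_i-1)_{i\le p}$ be uniform on $\{\pm\sqrt p\,e_j\}$, and set the other $\eta_i$ to zero. Let $S$ and $Z$ be the restrictions of $2\G_n/\rho$ and $2\G/\rho$ to $s_1,\dots,s_p$. Then $Z$ is standard normal, while $\langle S,e_j\rangle\in a\Z$ with $a=\sqrt{p/n}$. In any coupling,
\[
\|S-Z\|_\infty\ge\frac{|S-Z|}{\sqrt p}\ge\frac1p\sum_j|\langle S-Z,e_j\rangle|
\ge\frac1p\sum_j\operatorname{dist}(\langle Z,e_j\rangle,a\Z).
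\]
By unimodality, a standard normal variable reduced modulo $a$ has density at most $1/a+1\le2/(1\wedge a)$. Each distance therefore exceeds $(1\wedge a)/8$ with probability at least $1/2$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Rescaling the parameters, we may take $T=1$.

\emph{Upper bounds.} In all cases $\Lambda$ has type $(1,m)$. By Theorem~\ref{thm:clt}, $\E\|\G_n\|$ and $\E\|\G\|$ are at most $C\sqrt L$. For every continuous seminorm $\omega$ on $\B$, contraction and symmetrization \cite[Theorem 4.4 and Lemma 6.3]{LT} give
\begin{equation}\label{eq:mult}
\E\,\omega(\widetilde\G_n)\le2\,\E\max_i|\xi_i|\cdot\E\,\omega(\G_n)\le C\sqrt L\;\E\,\omega(\G_n).
\end{equation}
Moreover, $\widetilde\G_n-\widehat\G_n=(n^{-1}\sum_i\xi_i)\,\G_n$ has expected norm at most $C\sqrt{L/n}$. We may therefore work with $\widetilde\G_n$. These estimates already settle case C when $m^d\ge n$.

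Let $\delta=r_n$ in cases A and B, and $\delta=n^{-1/2}$ in case C. Give $I$ the semimetric $\varrho(s,s')=\|\Lambda(s)-\Lambda(s')\|_{L^2}$, and put
\[
\omega(f)=\sup\{|f(s)-f(s')|:\varrho(s,s')\le\delta\}.
\]
The corresponding differences $f_s-f_{s'}$ have envelope $1$ and covering numbers at most $(4A/\epsilon)^{2v}$, with $A$ and $v$ from Lemma~\ref{lem:entropy}. Since $\delta\ge n^{-1/2}$, Lemma~\ref{lem:standard} gives $\E\,\omega(\G_{n'})\le C\delta L$ for all $n'\ge n$. Letting $n'\to\infty$ gives the same bound for $\G$. By \eqref{eq:mult}, $\E\,\omega(\widetilde\G_n)\le C\delta L^{3/2}$.

By the law of large numbers, a finite set whose $\varrho$-distances all exceed $\delta/2$ has the same property under some empirical measure. By Lemma~\ref{lem:entropy}, it has at most $(4A/\delta)^v$ elements. A maximal such set is a $\delta/2$-net, and in case C we call it $I_0$. In cases A and B we modify it first. We replace each $x\notin[0,1)^d$ by $0$, which is harmless since $\Lambda$ vanishes at both points. We then round $x$ down to $2^{-J}\Z^d$, where $\delta/4<2^{-J}\le\delta/2$. In every case, we obtain a $\delta$-net $I_0$ with $\log(2p)\le CL$.

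For all $f,f'\in\B$,
\[
\|f-f'\|_I\le\omega(f)+\|f-f'\|_{I_0}+\omega(f').
\]
A coupling of the restrictions to $I_0$ extends to a coupling of the processes, by regular conditional distributions. Lemma~\ref{lem:coupling} thus yields
\[
\W_I(\G_n,\G)+\E\,\W_I(\widetilde\G_n,\G)\le C\delta L^{3/2}+C\gamma\,n^{-1/2}L^{5/2},
\]
with $\gamma$ from Lemma~\ref{lem:factor}. In cases A and B,
$\gamma n^{-1/2}\le CL^2\delta^{1-D/2}n^{-1/2}=CL^2r_n$.
In case C, $\gamma n^{-1/2}\le CL^{d+1}(m^d/n)^{1/2}$. This proves the upper bounds.

\emph{Lower bounds in cases B and C.} Tile $[0,2q\rho]^d$ by $q^d$ closed cubes $R$ of radius $\rho$, with centers $x_R$. Let $M_\eta$ be the sum of $k$ copies of $\F_R$ for each $R$ with $\eta_R=1$. Then $\lambda_\eta(k,x_R)=\rho\eta_R$, the height is at most $\rho$, and the size is at most $q+1$. We apply Lemma~\ref{lem:lower} with $r=q^d$. In case C, take $\rho=1$ and $q=m-1$. In case B, take $\rho=1/(2q)$, with $q=\lceil n^{1/d}\rceil$ if $d\ge2$ and $q=1$ if $d=1$.

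\emph{Lower bound in case A.} We must now vary many levels independently, although a single summand affects several of them. We do this by M\"obius inversion on a poset of cubes.

Let $q=\lceil n^{1/(d+1)}\rceil$ and $\rho=1/(3q)$. Let $\mathcal R$ be the set of closed cubes $R$ with center $x_R\in\rho\{q,\dots,2q\}^d$ and radius $t_R\in\rho\{1,\dots,q\}$. They lie in $[0,1]^d$, and there are at least $n$ of them. For $\eta\in\{0,1\}^{\mathcal R}$, the system
\[
\sum_{R'\in\mathcal R:\ R'\supseteq R}w_\eta(R')=\eta_R\qquad(R\in\mathcal R)
\]
is triangular with unit diagonal, so it has an integer solution. Put $K=1+\max_{\eta,R}|w_\eta(R)|$. Let $M_\eta$ be the direct sum of $K+w_\eta(R)\ge1$ copies of $\F_R$ for each $R$.

Let $n_R$ be the number of cubes of $\mathcal R$ containing $R$, and put $k_R=Kn_R+1$. This level does not depend on $\eta$. Since all faces lie on the grid of spacing $\rho$, the ranks of $M_\eta$ at $x_R$ are as follows.
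\begin{itemize}
\item If $t_R-\rho<t\le t_R$, then $b_t(x_R)=Kn_R+\eta_R$. This is at least $k_R$ exactly when $\eta_R=1$.
\item If $t>t_R$, the copies of $\F_R$ are no longer counted, so $b_t(x_R)\le Kn_R+\eta_R-1<k_R$.
\item If $0<t\le t_R-\rho$, the concentric cube of radius $t_R-\rho$ belongs to $\mathcal R$ and lies in at least $n_R+1$ cubes of $\mathcal R$. So $b_t(x_R)\ge K(n_R+1)\ge k_R$.
\end{itemize}
Hence $\lambda_\eta(k_R,x_R)=t_R-\rho+\rho\eta_R$. Lemma~\ref{lem:lower} gives a lower bound of order $\rho$, which is of order $n^{-1/(d+1)}$.
\end{proof}

The two theorems combine to give a rate when neither the height nor the size is bounded.

\begin{corollary}
Suppose that a random module has height at most $H$ and size at most $N$, with $\E\exp(H^a+N^a)<\infty$ for some $a>0$. Then $\W_\I(\G_n,\G)=O(n^{-1/2}\log^\kappa n)$, where $\kappa$ depends only on $a$ and $d$.
\end{corollary}

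\begin{proof}
For any event $\Omega'$, H\"older's inequality gives
\[
\J(H\ind_{\Omega'},N)\le\|H\|_{L^8}\,\Prob(\Omega')^{1/8}\int_0^\infty\Prob(\log N>t^2)^{1/4}\,dt .
\]
In particular, $\J(H,N)<\infty$. Take $m=2+\lceil(4\log n)^{1/a}\rceil$ and $\Omega'=\{H\vee N>m\}$, so that $\Prob(\Omega')=O(n^{-4})$. Split $\Lambda$ into $\Lambda\ind_{\Omega'}$ and the rest. The two empirical processes converge jointly, so $\G$ splits accordingly. By Theorem~\ref{thm:clt}, the first part contributes $O(n^{-1/2})$. Case C with $T=m$ applies to the second.
\end{proof}

\section{Confidence Bands for the Full Landscape}

Algorithm~\ref{alg} is the bootstrap procedure of \cite{CFLRW,GMW}, with the supremum taken over all of $\I$. Its standard bootstrap draws $n$ landscapes, where \cite{GMW} draws $\lfloor n/2\rfloor$, so that the resample size matches the factor $\sqrt n$. In practice, the quantile is computed by repeated resampling.

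\begin{algorithm}[ht]
\caption{Bootstrap Confidence Band for All Levels}\label{alg}
\begin{algorithmic}[1]
\Require Landscapes $\Lambda_1,\dots,\Lambda_n$ and $\alpha\in(0,1)$
\State For the multiplier bootstrap, let $\G_n^*=\widehat\G_n$
\State For the standard bootstrap, let $\G_n^*=\sqrt n(\overline\Lambda{}^*_n-\overline\Lambda_n)$, where $\overline\Lambda{}^*_n$ averages $n$ draws with replacement
\State Let $Z_n(\alpha)$ be the $(1-\alpha)$-quantile of $\|\G_n^*\|$ given the sample
\State \Return the band $\overline\Lambda_n\pm Z_n(\alpha)/\sqrt n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Simultaneous Coverage]\label{thm:bands}
Let $\Lambda$ have type $(H,N)$ with $\J(H,N)<\infty$, and suppose that $\Lambda$ is not deterministic. For either bootstrap,
\[
\Prob\Big(|\overline\Lambda_n(k,x)-\mu(k,x)|\le Z_n(\alpha)/\sqrt n\ \text{ for all }k\in\N,\ x\in\R^d\Big)\longrightarrow1-\alpha .
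\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:clt}, the evaluations form a Donsker class with a square integrable envelope. For such a class, the conditional laws of $\widetilde\G_n$ and of the standard bootstrap process converge weakly, in probability, to the law of $\G$ \cite[Theorems 2.9.6 and 3.6.1]{VW}. The same holds for $\widehat\G_n$, because $\E\|\widehat\G_n-\widetilde\G_n\|\le C\J(H,N)/\sqrt n$.

By Tsirelson's theorem \cite{Tsi}, the law of $\|\G\|$ can have an atom only at the left endpoint of its support. This endpoint is $0$, since $\G$ is centered and $\B$ is separable. Also $\Prob(\G=0)=0$, since some coordinate has positive variance. So $\|\G\|$ has a continuous distribution function. The distribution function of $\|\G_n\|$ converges to it uniformly, and so does the conditional distribution function of $\|\G_n^*\|$, in probability. It follows that $\Prob(\|\G_n\|\le Z_n(\alpha))\to1-\alpha$.
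\end{proof}

\section{Discussion}

The functional CLT for multiparameter landscapes needs neither a fixed level nor a bounded domain. For $d\ge2$, the integral $\J(H,N)$ decides exactly which joint laws of height and size bounds guarantee it. The worst-case accuracy of the Gaussian approximation depends on the number of parameters for general modules, but its exponent is $1/2$ for modules of bounded height and size.

Some limitations remain. The converse in Theorem~\ref{thm:clt} is a statement about the law of $(H,N)$, so a particular model may satisfy the CLT even when $\J=\infty$. Its construction needs a second parameter, and we claim no converse for $d=1$. The upper and lower rates differ by powers of a logarithm, which we have not optimized. Finally, the factor $m^{d/2}$ cannot be avoided in the worst case. It would be useful to know whether it is smaller for geometric filtrations of point clouds.

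\end{document}
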